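# A short proof of selection consistency for penalized credible regions

Claude

*Autonomous unpublished manuscript*

## Abstract

The penalized credible region method of Bondell and Reich selects variables by minimizing a weighted $L_1$ norm over a posterior ellipsoid. Its selection consistency was originally argued through four lemmas and an implicit differentiation along the boundary of the ellipsoid. Here it is derived from one convexity inequality, with no Lagrange multiplier, derivative, or exact rate for the solution. It is also shown that the theorem is false as printed, since a strong prior can move the ellipsoid off the true model. The printed conclusion holds if and only if an explicit measure of prior bias is bounded, and the new proof covers every such model. Under the original conditions, with fixed coefficients, a consistent sequence of regions always exists. The same inequality handles shrinking coefficients and diverging dimension.

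*Key Words*: Bayesian variable selection; Consistency; Convexity; Credible region; Exact penalty.

# 1 Introduction

Let $Y=X\beta^0+\varepsilon$ be a linear model with $n$ observations, $p$ nonrandom predictors, and error variance $\sigma^2>0$. The goal of variable selection is to recover $A=\{j:\beta^0_j\neq0\}$, and a selected set $A_n$ is called consistent if $P(A_n=A)\to1$. Bondell and Reich (2012), henceforth BR, fit the full model under a conjugate normal prior and then look for a sparse point in a joint credible region. Their main theorem (Theorem 1 of BR) asserts consistency whenever the threshold $C_n$ defining the region satisfies $C_n\to\infty$ and $C_n/n\to0$.

Related theorems have been given for graphical models (Kundu et al., 2013), global-local priors with diverging dimension (Zhang and Bondell, 2018), and grouped predictors (Yu and Dang, 2026). With a flat prior, the method is essentially the adaptive SPARSEVA estimator, whose sparseness was studied by Rojas and Hjalmarsson (2011). In Lagrangian form it is an adaptive LASSO (Zou, 2006; Wang and Leng, 2007). The usual theory for that estimator imposes rates on the multiplier, which here is a random and implicit function of $C_n$.

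The proof in BR places the solution on the boundary of the region and finds the exact order of its distance from the center. It then determines which coordinates carry that distance, and differentiates one coordinate with respect to another along the boundary. It is written for thresholds of the form $C_n\sim cn^{\epsilon}$.

The proof in this paper replaces these steps by one observation. If coordinate $j$ of the solution is nonzero, then $|\beta_j|$ can be replaced in the objective by $\pm\beta_j$, and the solution remains optimal by convexity. Evaluating the new objective at a feasible point where $\beta_j$ has the opposite sign bounds the weight of coordinate $j$. Irrelevant predictors have diverging weights, so they cannot be selected. The underlying principle, that an interior feasible point makes a sufficiently large $L_1$ penalty exact, is classical in optimization (Zangwill, 1967; Bertsekas, 1975; see also Friedlander and Tseng, 2007). No result from these papers or from BR is used in the proofs.

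The statement in BR cannot be proved verbatim, because it has counterexamples. We identify exactly the models in which its conclusion holds, and prove it in all of them.

Section 2 defines the estimator and the bias measure. Section 3 states the results for joint regions and, for completeness, BR's second consistency theorem on marginal regions. Section 4 concludes, and the proofs follow in the Appendix.

# 2 Penalized credible regions

## 2.1 The estimator

Take the prior $\beta\mid\sigma^2\sim N(0,\sigma^2\tau_n^{-1}I)$ with $\tau_n$ nonrandom, where $\tau_n=0$ denotes the flat prior. Write $M=X^TX+\tau_nI$ and $\|v\|_M=(v^TMv)^{1/2}$. The posterior mean and covariance are

$$\hat\beta=M^{-1}X^TY,\qquad \Sigma=\hat\sigma^2M^{-1}.$$

As in BR, the scale is taken throughout to satisfy $\hat\sigma^2\to\sigma^2$ in probability. For an inverse gamma prior on $\sigma^2$, this is automatic under conditions (A1)–(A3) below. In that case $\hat\sigma^2=\{Q+O(1)\}/\{n+O(1)\}$, where $Q=\min_\beta(\|Y-X\beta\|_2^2+\tau_n\|\beta\|_2^2)$ lies between the least squares residual sum of squares and $\|\varepsilon\|_2^2+\tau_n\|\beta^0\|_2^2$.

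The credible region $\{\beta:(\beta-\hat\beta)^T\Sigma^{-1}(\beta-\hat\beta)\le C_n\}$ is the ball

$$\mathcal C_n=\{\beta:\|\beta-\hat\beta\|_M\le r_n\},\qquad r_n=\hat\sigma\sqrt{C_n}.$$

The estimator $\tilde\beta$ is any minimizer over $\mathcal C_n$ of

$$S(\beta)=\sum_{j=1}^pw_j|\beta_j|,\qquad w_j=|\hat\beta_j|^{-2},$$

and $A_n=\{j:\tilde\beta_j\ne0\}$. If $\hat\beta_j=0$, set $w_j=\infty$, with $\infty\cdot0=0$. The minimum is finite because $S(\hat\beta)<\infty$.

## 2.2 Bias due to the prior

Let $\mu=E\hat\beta=\beta^0-\tau_nM^{-1}\beta^0$. Since $\hat\beta-\mu=M^{-1}X^T\varepsilon$,

$$E\|\hat\beta-\mu\|_M^2=\sigma^2\operatorname{tr}(M^{-1}X^TX)\le\sigma^2p,\qquad \|\mu-\beta^0\|_M^2=\tau_n^2\,(\beta^0)^TM^{-1}\beta^0. \tag{1}$$

The part of the bias that matters for selection is the distance from $\mu$ to the true model. It is measured by the nonrandom quantity

$$\Delta_n=\sigma^{-2}\min\{\|\mu-z\|_M^2:\ z_j=0\text{ for all }j\notin A\}. \tag{2}$$

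# 3 Asymptotic Theory

## 3.1 Selection consistency of joint credible sets

Let $p$ and $\beta^0$ be fixed. The conditions of BR are the following.

(A1) The $\varepsilon_i$ are independent and identically distributed, with $E\varepsilon_i=0$ and $E\varepsilon_i^2=\sigma^2<\infty$.

(A2) $X^TX/n$ has a positive definite limit $D$.

(A3) $\tau_n/n\to0$.

(A4) There is a $c_1>0$ with $|\beta_j^0|>c_1/\sqrt n$ for all $j\in A$.

For fixed $\beta^0$, condition (A4) is automatic. Taking $z=\beta^0$ in (2) gives $\Delta_n=O(\tau_n^2/n)$. Call a sequence $C_n$ *admissible* if $C_n\to\infty$ and $C_n/n\to0$. BR assert that every admissible sequence gives consistent selection.

THEOREM 1 *Assume (A1)–(A4), and let $C_n$ be admissible. If $\limsup\Delta_n/C_n<1$, then $P(A_n=A)\to1$.*

The condition on $\Delta_n$ cannot be removed, and the constant 1 cannot be increased.

THEOREM 2 *Assume (A1)–(A4), and let $C_n$ be admissible. If $\limsup\Delta_n/C_n>1$, then $\liminf P(A_n=A)=0$.*

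No claim is made about an individual sequence with $\limsup\Delta_n/C_n=1$. The two theorems nevertheless determine exactly when the assertion of BR is true.

COROLLARY 1 *Assume (A1)–(A4).*

*(a) Every admissible sequence gives consistent selection if and only if $\Delta_n=O(1)$.*

*(b) This is the case if $\tau_n=O(\sqrt n)$, and in particular for any fixed prior precision. It is also the case, for every $\tau_n=o(n)$, if the columns of $X$ indexed by $A$ are orthogonal to the others.*

*(c) With no further condition, $C_n=\tau_n+\log n$ is admissible and gives consistent selection.*

For a concrete counterexample to the printed statement, take normal errors and

$$\beta^0=\begin{pmatrix}1\\0\end{pmatrix},\qquad X^TX=n\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix},\qquad \tau_n=n^{3/4},\qquad C_n=n^{1/4}.$$

Conditions (A1)–(A4) hold, and $C_n$ is admissible. However,

$$\mu_2=\frac{n\tau_n/2}{(n+\tau_n)^2-n^2/4}\sim\tfrac23\,n^{-1/4},$$

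while $\hat\beta_2-\mu_2=O_p(n^{-1/2})$ and $\mathcal C_n$ has Euclidean diameter $O_p(n^{-3/8})$. With probability tending to one, every point of the region has $\beta_2>0$, so $P(A_n=A)\to0$. The step that fails in BR is in the proof of their Lemma 1, where $\sqrt n$-consistency of $\hat\beta$ is inferred from (A3). For $\beta^0\ne0$, that rate requires $\tau_n=O(\sqrt n)$, a familiar threshold for ridge estimators (Knight and Fu, 2000).

Condition (A4) could also be read as allowing $\beta^0$ to vary with $n$, but it is then too weak. Take $p=1$, $X^TX=n$, $\tau_n=1$ and $\beta^0=2c_1/\sqrt n$. Then $\|\hat\beta\|_M=O_p(1)$. For any $C_n\to\infty$, the region contains zero with probability tending to one, and on that event $\tilde\beta=0$. The next result is a valid version for varying coefficients, and it also lets the dimension grow. Write $q_n=|A|$ and $m_n=\min_{j\in A}|\beta_j^0|$.

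THEOREM 3 *Let $p=p_n$ and $\beta^0\neq0$ depend on $n$. Assume (A1) and (A3), and that the eigenvalues of $X^TX/n$ are bounded away from zero and infinity. If*

$$p_n+\tau_n^2\|\beta^0\|_2^2/n=o(C_n)\qquad\text{and}\qquad \sqrt{q_n}\,C_n=o(nm_n^2),$$

*then $P(A_n=A)\to1$.*

## 3.2 Selection consistency of marginal credible sets

When $p_n$ may greatly exceed $n$, BR use the rule $A_n=\{j:|\hat\beta_j|>s_jt_n\}$. Let $p_n\geq2$ and $\tau_n>0$. Their conditions are restated below, with finiteness of the $s_j$ on $A$ and of the coefficients understood uniformly in $n$, as their proof requires.

(B1) For large $n$, the nonzero eigenvalues of $X^TX/n$ lie in a fixed interval $[d_2,d_1]\subset(0,\infty)$.

(B2) Each $s_j\ge1$, $\max_{j\in A}s_j=O(1)$, and $t_n\to0$. Both $\tau_n\sqrt{q_n}/n$ and $\sqrt{(\log p_n)/\tau_n}$ are $o(t_n)$.

(B3) $\|\beta^0\|_\infty=O(1)$ and $t_n=o(m_n)$.

(B4) The projection $v$ of $\beta^0$ on the null space of $X$ satisfies $\|v\|_\infty=O(\tau_n\sqrt{q_n}/n)$.

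(B5) $\varepsilon\sim N(0,\sigma^2I)$.

THEOREM 4 *Under (B1)–(B5), the marginal rule satisfies, for all large $n$,*

$$P(A_n\ne A)\le\frac{\sigma p_n}{t_n\sqrt{\tau_n}}\exp\left(-\frac{t_n^2\tau_n}{2\sigma^2}\right)\to0.$$

This implies Theorem 3 of BR, whose bound has an extra factor of 4 and has $8\sigma^2$ in place of $2\sigma^2$. No new method is claimed for this result. The proof condenses their bias and tail argument, which is standard for thresholded ridge regression (see also Shao and Deng, 2012).

# 4 Conclusion

Consistency of the joint credible set method follows from two properties of the region. It shrinks to $\beta^0$, and it lies between two balls of comparable radii centered at a point of the true model. The first property retains the relevant predictors and makes the weights of the others diverge. The second turns a large weight into an exact zero. The argument therefore applies to any convex region with these properties, and to the weights $|\hat\beta_j|^{-\gamma}$ for any $\gamma>0$.

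# Appendix

The proof of Theorem 1 uses one deterministic lemma.

LEMMA 1 *Let $z$ vanish outside $A$. Let $\mathcal C$ be a convex set that contains the closed Euclidean ball of radius $\rho>0$ about $z$ and is contained in the one of radius $K\rho$. Let $\tilde\beta$ minimize $S$ over $\mathcal C$, with $S(\tilde\beta)<\infty$. If $j\notin A$ and $\tilde\beta_j\ne0$, then*

$$w_j\le K\|w_A\|_2,\qquad\text{where } w_A=(w_k)_{k\in A}.$$

**Proof of Lemma 1**

We may assume $\|w_A\|_2<\infty$, and $w_j<\infty$ because $S(\tilde\beta)<\infty$. Let $s=\operatorname{sign}(\tilde\beta_j)$, and let $T$ be $S$ with $|\beta_j|$ replaced by $s\beta_j$. The function $T$ is convex and equals $S$ near $\tilde\beta$. So $\tilde\beta$ is a local, and hence global, minimizer of $T$ on $\mathcal C$. With $e_j$ the $j$th unit vector, the point $z-\rho se_j$ lies in $\mathcal C$, and therefore

$$S(\tilde\beta)=T(\tilde\beta)\le T(z-\rho se_j)=S(z)-\rho w_j.$$

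Since $z$ vanishes outside $A$,

$$\rho w_j\le S(z)-S(\tilde\beta)\le\sum_{k\in A}w_k|z_k-\tilde\beta_k|\le K\rho\,\|w_A\|_2.\qquad\square$$

**Proof of Theorem 1**

Let $z$ attain the minimum in (2), and fix $\delta>0$ with $\sqrt{\Delta_n/C_n}\le1-2\delta$ for large $n$. By (1), $\|\hat\beta-z\|_M\le\sigma\sqrt{\Delta_n}+O_p(1)$. Since $C_n\to\infty$ and $\hat\sigma\to\sigma$ in probability, we have, with probability tending to one,

$$\|\hat\beta-z\|_M\le(1-\delta)r_n. \tag{3}$$

On this event, the triangle inequality places $\mathcal C_n$ between the $\|\cdot\|_M$-balls about $z$ of radii $\delta r_n$ and $2r_n$. Thus Lemma 1 applies with

$$\rho=\frac{\delta r_n}{\sqrt{\lambda_{\max}(M)}},\qquad K=\frac2\delta\sqrt{\frac{\lambda_{\max}(M)}{\lambda_{\min}(M)}}, \tag{4}$$

and $K=O(1)$ because $M/n\to D$.

By (1), $\|\hat\beta-\beta^0\|_2=O_p(n^{-1/2}+\tau_n/n)$, and $\tilde\beta\in\mathcal C_n$ gives $\|\tilde\beta-\hat\beta\|_2=O_p(\sqrt{C_n/n})$. Both estimators therefore converge in probability to $\beta^0$. The convergence of $\tilde\beta$ gives $P(A\subseteq A_n)\to1$. The convergence of $\hat\beta$ gives $\|w_A\|_2=O_p(1)$, and $w_j\to\infty$ in probability for each $j\notin A$. Lemma 1 then gives $P(A_n\subseteq A)\to1$. $\square$

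**Proof of Theorem 2**

If $A_n=A$, then $\tilde\beta$ is a candidate in (2), so

$$\sigma\sqrt{\Delta_n}\le\|\mu-\tilde\beta\|_M\le\|\mu-\hat\beta\|_M+r_n.$$

By (1), the right side is $\{1+o_p(1)\}\sigma\sqrt{C_n}$. Along a subsequence on which $\Delta_n/C_n$ exceeds a constant greater than one, the probability of this inequality tends to zero. $\square$

**Proof of Corollary 1**

(a) If $\Delta_n=O(1)$, then Theorem 1 applies to every admissible sequence. Otherwise $\Delta_n\to\infty$ along a subsequence. Put $C_n=\sqrt{\Delta_n}$ on that subsequence and $C_n=\sqrt n$ elsewhere. This sequence is admissible because $\Delta_n=O(\tau_n^2/n)=o(n)$, and it is inconsistent by Theorem 2.

(b) The first claim follows from $\Delta_n=O(\tau_n^2/n)$. For the second, $M$ is block diagonal, so $\mu$ vanishes outside $A$ and $\Delta_n=0$.

(c) The sequence is admissible by (A3), and $\Delta_n/C_n=O(\tau_n/n)\to0$. $\square$

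**Proof of Theorem 3**

By (1) and the first rate condition, $\|\hat\beta-\beta^0\|_M=o_p(\sqrt{C_n})$. With probability tending to one, (3) therefore holds with $z=\beta^0$ and $\delta=1/2$, and Lemma 1 applies with the values in (4). The eigenvalue bounds give $K=O(1)$, and the outer radius satisfies

$$R_n=K\rho=O_p\big(\sqrt{C_n/n}\big)=o_p\big(m_nq_n^{-1/4}\big).$$

Both $\hat\beta$ and $\tilde\beta$ then lie within $R_n$ of $\beta^0$. When $R_n\le m_n/2$, it follows that $A\subseteq A_n$, that $\|w_A\|_2\le4\sqrt{q_n}/m_n^2$, and that $w_j\ge R_n^{-2}$ for all $j\notin A$. By Lemma 1, selecting any $j\notin A$ would force $1\le4K\sqrt{q_n}R_n^2/m_n^2$. The right side is $o_p(1)$. $\square$

**Proof of Theorem 4**

The matrix $\tau_nM^{-1}$ is the identity on the null space of $X$ and has norm at most $\tau_n/(nd_2)$ on its orthogonal complement. Hence

$$\|\mu-\beta^0\|_\infty\le\|v\|_\infty+\frac{\tau_n\|\beta^0\|_2}{nd_2}=O(\tau_n\sqrt{q_n}/n),$$

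which is at most $t_n/2$ for large $n$. For large $n$ we also have $m_n-t_n>s_jt_n$ for all $j\in A$. So $\|\hat\beta-\mu\|_\infty\le t_n/2$ implies $A_n=A$.

The covariance of $\hat\beta$ has eigenvalues $\sigma^2\lambda/(\lambda+\tau_n)^2\le\sigma^2/(4\tau_n)$, where $\lambda$ runs over the eigenvalues of $X^TX$. Each $\hat\beta_j-\mu_j$ is thus a centered normal variable with variance at most $\sigma^2/(4\tau_n)$. With $x_n=t_n\sqrt{\tau_n}/\sigma$ and $Z$ standard normal,

$$P(A_n\ne A)\le p_nP(|Z|>x_n)\le p_nx_n^{-1}e^{-x_n^2/2}.$$

This tends to zero because $\log p_n=o(x_n^2)$ by (B2). $\square$
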